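\documentclass{scrartcl}
\usepackage[left=2.5cm,right=2.5cm,top=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}

\title{Solving Weak Minty Problems in Arbitrary Norms with Optimal Range and Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
B\"ohm proved that the optimistic method OGDA$+$ reduces the squared Euclidean norm of an $L$-Lipschitz operator at rate $1/k$ if there is a weak Minty solution with parameter $\rho<1/L$. We extend this result to arbitrary norms, keeping constant step sizes and one operator evaluation per iteration. By extrapolating along an average of past steepest descent directions, we obtain in every norm the rate $\mathcal{O}(L^2D/(\delta^3k))$ whenever $\delta=1-2\rho L>0$, where $D$ is the initial Bregman distance. We also prove a matching lower bound for all deterministic methods. Hence $\rho L=1/2$ is the exact threshold for guarantees that hold in all norms, and the cubic dependence on $1/\delta$ is necessary. If half the squared norm is $\sigma$-strongly convex, we also cover $\rho L<2\sigma$, which includes B\"ohm's theorem and the largest known Euclidean range.
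\end{abstract}

\section{Introduction}

Nonconvex-nonconcave min-max problems are intractable in general~\cite{dsz}, so their theory rests on structural conditions. One of the mildest was introduced by Diakonikolas, Daskalakis and Jordan~\cite{ddj}. We state it for an arbitrary norm $\|\cdot\|$ on $\R^d$ with dual norm $\|\cdot\|_*$.

\begin{assumption}[Weak Minty solution]\label{ass}
The operator $F:\R^d\to\R^d$, the point $u^*\in\R^d$ and the number $\rho\ge0$ satisfy
\[
  \langle F(u),u-u^*\rangle\ge-\frac{\rho}{2}\|F(u)\|_*^2\qquad\forall u\in\R^d .
\]
\end{assumption}

For the Euclidean norm and $L$-Lipschitz $F$, B\"ohm~\cite[Theorem 3.1]{bohm} analyzed the method OGDA$+$,
\begin{equation}\label{eq:ogda}
  u_{k+1}=u_k-a\bigl((1+\gamma)F(u_k)-F(u_{k-1})\bigr),\qquad u_{-1}=u_0 .
\end{equation}
He showed that $a>\rho$ and $aL\le\frac{1-\gamma}{1+\gamma}$ imply
\begin{equation}\label{eq:bohm}
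  \min_{i<k}\|F(u_i)\|_2^2\le\frac{\|u_0+aF(u_0)-u^*\|_2^2}{k\,a\gamma(a-\rho)},
\end{equation}
which covers $\rho L<1$. The Euclidean range has since grown to $\rho L<2$, first for methods with an inner loop~\cite{akw,pmc} and recently for~\eqref{eq:ogda} itself~\cite{bi}.

Other norms have not seen such progress. Assumption~\ref{ass} was formulated in~\cite{ddj} for all $\ell_p$ norms, but for $p\ne2$ the guarantees obtained there require $\rho=0$. Passing to an equivalent Euclidean norm does not help. It can multiply $\rho L$ by a factor of order $d$, and then the guarantee is lost altogether. For monotone problems, in contrast, a single theorem covers all norms and all strongly convex regularizers~\cite{nemirovski}. This leads to the question that we settle here:
\begin{center}
\textit{For which $\rho L$ does a bound like~\eqref{eq:bohm} hold in every norm, and what is the best such bound?}
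\end{center}

\paragraph{Connection to min-max.}
The stationary points of $\min_x\max_y f(x,y)$ are the zeros of $F=(\nabla_xf,-\nabla_yf)$. As in~\cite{bohm}, all our statements concern general operators without constraints. The choice of norm determines $L$, $\rho$ and the measure of stationarity.

\paragraph{About the normalization of $\rho$.}
We keep the factor $\frac12$ of~\cite{ddj,bohm} in Assumption~\ref{ass} and convert all cited results accordingly. In terms of $r=\rho/2$, which many later papers use, the Euclidean range is $rL<1$ and our threshold is $rL=\frac14$.

\paragraph{Contribution.}
\begin{enumerate}
\item We give a single-call extension of OGDA$+$ that attains the rate $\mathcal{O}(L^2D/(\delta^3k))$ whenever $\delta=1-2\rho L>0$. This holds for every norm and every strongly convex regularizer (Theorem~\ref{thm:main}).
\item We show that no deterministic method has a better guarantee of this kind, up to an absolute constant. For $\rho L\ge\frac12$ no such rate exists (Theorem~\ref{thm:lower}).
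\item For strongly convex squared norms we reach $\rho L<2\sigma$ with a bound that contains~\eqref{eq:bohm} (Theorem~\ref{thm:sigma}). Together with Theorems~\ref{thm:main} and~\ref{thm:lp}, this extends the $\ell_p$ complexities of~\cite{ddj} from $\rho=0$ to a dimension-independent range of $\rho$, for all $1<p<\infty$.
\item We exhibit operators covered by Theorem~\ref{thm:main} for which $\rho L\ge d/12$ with respect to \emph{every} inner product (Proposition~\ref{prop:example}).
\end{enumerate}

\subsection{Related literature}

\paragraph{Weak Minty in the Euclidean norm.}
The range $\rho L<\frac14$ of~\cite{ddj} was enlarged to $\rho L<1$ in~\cite{pethick,bohm}, and to about $1.26$ by Fan, Li and Chen~\cite{fan}, who take several extrapolation steps. Alacaoglu, Kim and Wright~\cite{akw} reached $\rho L<2$ with inexact resolvents. Pethick, Mavrothalassitis and Cevher~\cite{pmc} removed a logarithmic factor from that result. Bi~\cite{bi} proved that $\rho L<2$ is the exact range of the optimistic method with constant positive step sizes. We claim no larger range for this norm.

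\paragraph{Other geometries.}
For $\rho=0$, Dang and Lan~\cite{danglan} treat general norms using a regularizer that is both smooth and strongly convex. In $\ell_p$ with $p\neq2$ this makes their bound depend on the dimension. Dimension-free bounds for $\rho=0$ were found by Song et al.~\cite{song} for $1<p\le2$ and in~\cite{ddj} for $1<p<\infty$. From these two works we take the idea of extrapolating with the norm and updating with a separate regularizer. Other Bregman methods for nonmonotone problems assume a smooth regularizer~\cite{leekim} or a Lipschitz condition relative to the regularizer~\cite{zhangdai}. We know of no earlier result that allows $\rho L$ up to an absolute constant in all norms.

\paragraph{Optimism and averaging.}
Reusing past operator values for the extrapolation goes back to Popov~\cite{popov}. Our average of steepest descent directions resembles fictitious play on a sliding window. Its analysis parallels Conitzer's proof~\cite{conitzer} that $m$ rounds of fictitious play yield an $\frac{m+1}{2m}$-approximate Nash equilibrium.

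\paragraph{Lower bounds.}
We use the resisting oracle of Nemirovski and Yudin~\cite{ny} and a chain structure in the sense of Carmon et al.~\cite{carmon}. The operator that produces the threshold $\frac12$ and the factor $\delta^{-3}$ is, to our knowledge, new.

\section{Preliminaries}

We write $t_+=\max\{t,0\}$. An operator is $L$-Lipschitz, with $L>0$, if $\|F(u)-F(v)\|_*\le L\|u-v\|$ for all $u,v$.

\subsection{Steepest directions}

For $g\in\R^d$, let $g^\sharp$ denote any vector with
\[
  \|g^\sharp\|=\|g\|_*\qquad\text{and}\qquad\langle g,g^\sharp\rangle=\|g\|_*^2 .
\]
For $\ell_2$ this is $g$. For $\ell_\infty$ one can take $\|g\|_1\sign(g)$. For $\ell_1$ one keeps an entry of largest modulus and sets the others to zero. As these examples show, $g\mapsto g^\sharp$ need not be continuous.

We call the norm \textbf{$\sigma$-convex} if $\frac12\|\cdot\|^2$ is $\sigma$-strongly convex with respect to $\|\cdot\|$. Since $g$ is a subgradient of $\frac12\|\cdot\|^2$ at $g^\sharp$, strong monotonicity of the subdifferential then gives
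\begin{equation}\label{eq:sharp}
  \sigma\|g^\sharp-\tilde g^\sharp\|\le\|g-\tilde g\|_* .
\end{equation}
For $1<p\le2$ the $\ell_p$ norm is $(p-1)$-convex~\cite{bcl}.

\subsection{Regularizers}\label{sec:reg}

A \textbf{regularizer} is a differentiable function $h:\R^d\to\R$ such that
\[
  D_h(u,v):=h(u)-h(v)-\langle\nabla h(v),u-v\rangle\ge\tfrac12\|u-v\|^2\qquad\forall u,v .
\]
Its gradient is a bijection of $\R^d$, and we never assume that it is Lipschitz. For a starting point $w_0$, the following choices are standard.
\begin{itemize}
\item For $\ell_p$ with $1<p\le2$, take $h=\frac{1}{2(p-1)}\|\cdot-w_0\|_p^2$.
\item For $\ell_1$ and $d\ge3$, take $h=\frac{\mathrm{e}^2\ln d}{2}\|\cdot-w_0\|_p^2$ with $p=1+1/\ln d$.
\item For any norm dominated by $\|\cdot\|_2$, such as $\ell_\infty$ or the spectral norm of matrices, take $h=\frac12\|\cdot\|_2^2$.
\end{itemize}

\section{OGDA for weak Minty problems in arbitrary norms}

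With $w_k=u_k+aF(u_{k-1})$, the recursion~\eqref{eq:ogda} splits into the extrapolation $u_k=w_k-aF(u_{k-1})$ and the update $w_{k+1}=w_k-a\gamma F(u_k)$. We turn the update into a mirror step and let the extrapolation use the last $m$ steepest directions.

\begin{algorithm}[H]
\caption{OGDA$+$ with averaged extrapolation}\label{alg}
\begin{algorithmic}
\Require starting point $w_0$, step size $a>0$, parameter $0<\gamma\le1$, window length $m\ge1$
\State $g_{-1}=\dots=g_{-m}=0$
\For{$k=0,1,\dots$}
\State $u_k=w_k-\frac am\sum_{j=1}^m g_{k-j}^\sharp$
\State evaluate $g_k=F(u_k)$ and choose $g_k^\sharp$
\State $w_{k+1}=(\nabla h)^{-1}\bigl(\nabla h(w_k)-a\gamma g_k\bigr)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Fix any norm and any regularizer $h$. Let $F$ be $L$-Lipschitz and satisfy Assumption~\ref{ass}. If $a>\rho$ and
\begin{equation}\label{eq:step}
  aL\le\frac{m}{m+1}\cdot\frac{1-\gamma}{2+m\gamma},
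\end{equation}
then the iterates of Algorithm~\ref{alg} satisfy
\begin{equation}\label{eq:main}
  \sum_{i=0}^\infty\|F(u_i)\|_*^2\le\frac{2D_h(u^*,w_0)}{a\gamma(a-\rho)} .
\end{equation}
In particular, let $\delta=1-2\rho L>0$ and choose $m=\lceil3/\delta\rceil$, $\gamma=m^{-2}$ and $a=\frac{m-1}{(2m+1)L}$. Then for all $k\ge1$
\begin{equation}\label{eq:rate}
  \min_{i<k}\|F(u_i)\|_*^2\le\frac{450\,L^2D_h(u^*,w_0)}{1+\delta^3k}.
\end{equation}
\end{theorem}

The average compensates for the discontinuity of $g\mapsto g^\sharp$. Consecutive directions may be unrelated, but each iteration exchanges only one of $m$ terms. So $u_k$ moves slowly, and older directions remain aligned with $F(u_k)$. Letting $\gamma\to0$ in~\eqref{eq:step} shows that a window of length $m$ covers $\rho L<\frac{m}{2(m+1)}$. Thus $m=1$ gives $\rho L<\frac14$, and longer windows double this range. They need storage for $m$ directions but no further evaluations of $F$.

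\subsection{Improved bounds for $\sigma$-convex norms}

When~\eqref{eq:sharp} is available, the window can be dropped. Here we use the initialization of~\cite{bohm}.

\begin{theorem}\label{thm:sigma}
Let the norm be $\sigma$-convex and let $h$ be any regularizer. Let $F$ be $L$-Lipschitz and satisfy Assumption~\ref{ass}. Given $u_0$, run Algorithm~\ref{alg} with $m=1$, but start from $g_{-1}=F(u_0)$ and $w_0=u_0+aF(u_0)^\sharp$. If
\[
  aL<\sigma\qquad\text{and}\qquad\kappa:=2a-\rho-a\gamma\,\frac{\sigma+aL}{\sigma-aL}>0,
\]
then
\[
  \sum_{i=0}^\infty\|F(u_i)\|_*^2\le\frac{2D_h(u^*,w_0)}{a\gamma\kappa}.
\]
Such $a$ and $\gamma$ exist whenever $\rho L<2\sigma$.
\end{theorem}

For the Euclidean norm and $h=\frac12\|\cdot\|_2^2$ we have $\sigma=1$, and the method is exactly~\eqref{eq:ogda}. The condition $aL\le\frac{1-\gamma}{1+\gamma}$ then gives $\kappa\ge a-\rho$, so~\eqref{eq:bohm} follows. The range $\rho L<2$ in this special case is the one due to Bi~\cite{bi}. For $\ell_p$ with $1<p\le2$, Theorems~\ref{thm:main} and~\ref{thm:sigma} give a dimension-free $\mathcal{O}(1/k)$ rate for all
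\[
  \rho L<\max\{\tfrac12,\,2(p-1)\}.
\]

\subsection{The $\ell_p$ norms with $p>2$}

Theorem~\ref{thm:main} applies to these norms, but $D_h(u^*,w_0)$ may exceed $\|w_0-u^*\|_p^2$ by a power of $d$. A uniformly convex $h$ removes the dimension, at the price of a slower rate.

\begin{theorem}\label{thm:lp}
Let $\|\cdot\|=\|\cdot\|_p$ with $2<p<\infty$, let $F,a,\gamma,m$ be as in Theorem~\ref{thm:main}, and let $\epsilon>0$. Run Algorithm~\ref{alg} with $h=2^{2p-5}(a\gamma\epsilon)^{2-p}\|\cdot-w_0\|_p^p$. Then $\|F(u_k)\|_*<\epsilon$ for some
\[
  k\le\frac{2^{2p-3}\,\|w_0-u^*\|_p^p}{(a\gamma)^{p-1}(a-\rho)\,\epsilon^p}.
\]
\end{theorem}

This is the complexity $\mathcal{O}(\epsilon^{-p})$ that~\cite{ddj} obtained for $\rho=0$, now valid for all $\rho L<\frac12$.

\section{A matching lower bound}

A \emph{deterministic method} chooses each query $u_k$ as an arbitrary function of $F(u_0),\dots,F(u_{k-1})$. It may know the norm, the regularizer and all parameters, and its output counts as a query.

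\begin{theorem}\label{thm:lower}
Let $L,D>0$, $\rho\ge0$ and $N\ge1$, and put $\delta=1-2\rho L$. There are a dimension $d=\mathcal{O}(N^8)$, a norm on $\R^d$ and a quadratic regularizer $h$ with the following property. For every deterministic method there is an $L$-Lipschitz operator $F$ satisfying Assumption~\ref{ass}, with $F(u^*)=0$ and $D_h(u^*,0)\le D$, such that
\[
  \min_{i<N}\|F(u_i)\|_*^2\ge\frac{L^2D}{10^5\,(1+\delta_+^3N)} .
\]
\end{theorem}

For $\rho L<\frac12$ this agrees with~\eqref{eq:rate} up to an absolute constant, in all of $L$, $D$, $\rho$ and $N$. For $\rho L\ge\frac12$ the right-hand side does not decrease with $N$. Reducing the residual to a small constant multiple of $L\sqrt D$ can then take $\Omega(d^{1/8})$ queries. The theorem concerns the worst norm, and particular norms can be easier, as Theorem~\ref{thm:sigma} shows. If exponential dimension is allowed, the proof also works for the norm $\|x\|_1+\|y\|_2$.

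The origin of the threshold can be seen from the operator
\[
  -F(x)_j=1+\sum_{l<j}x_l-\sum_{l\ge j}x_l ,
\]
which is essentially the game in which the larger number wins. Let $x\ge0$ have total mass $s$ and be supported on the first $m$ coordinates. Every later coordinate of $-F(x)$ equals $1+s$, while
\[
  -\langle F(x),x\rangle=s-\|x\|_2^2\le s-\frac{s^2}{m}\le\frac{m}{4(m+1)}(1+s)^2 .
\]
So for $\rho=\frac{m}{2(m+1)}$ these points are consistent with the origin being a weak Minty solution in $\ell_1$, although the residual is at least $1$. The proof links many blocks of $m\approx1/\delta$ such coordinates. Each block costs $m$ queries and adds only $\mathcal{O}(m^{-2})$ to $D$, which accounts for the factor $\delta^{-3}$.

\section{An example beyond Euclidean preconditioning}

Let $d\ge2$ be a power of two. Let $W\in\{\pm1\}^{d\times d}$ satisfy $W^\top W=dI$, and let $J=\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$. Define
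\begin{equation}\label{eq:example}
  F(u)=Ju-\tfrac1{20}S(u)+W^\top S(Wu),\qquad
  S(z)_i=\sign(z_i)\Bigl(|z_i|-\max_{j\ne i}|z_j|\Bigr)_+ .
\end{equation}

\begin{proposition}\label{prop:example}
In the $\ell_1$ norm, the operator~\eqref{eq:example} is $L$-Lipschitz and satisfies Assumption~\ref{ass} with $u^*=0$ and $\rho L=\frac{31}{81}$. In any norm induced by an inner product, and for any $u^*$, all admissible constants satisfy $\rho L\ge d/12$.
\end{proposition}

For $d\ge32$, no choice of inner product therefore brings this problem into the range $\rho L<2$. Theorem~\ref{thm:main}, with the regularizer of Section~\ref{sec:reg}, gives $\min_{i<k}\|F(u_i)\|_\infty^2=\mathcal{O}(\|w_0-u^*\|_1^2\ln d/k)$.

\section{Conclusion}

The $1/k$ guarantee of OGDA$+$ does not depend on an inner product. It extends to all norms exactly when $\rho L<\frac12$, and a single-call method with constant step sizes attains the optimal deterministic bound up to a constant factor.

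Several questions remain. We do not know the exact dimension-free threshold of $\ell_p$ for a fixed $p\neq2$. Our lower bound does not address randomized methods, and its operators need not come from a min-max objective. We have also not treated constraints or stochastic oracles.

\appendix

\section{Omitted proofs}

\subsection{OGDA$+$ in arbitrary norms}

We abbreviate
\[
  \eta=a\gamma,\qquad \nu_k=\|g_k\|_*,\qquad Z_K=\sum_{k=0}^{K-1}\nu_k^2,\qquad D_k=D_h(u^*,w_k).
\]

\begin{lemma}\label{lem:mirror}
For any initialization of Algorithm~\ref{alg} and all $k,K\ge0$ we have $\|w_{k+1}-w_k\|\le\eta\nu_k$ and
\begin{equation}\label{eq:mirror}
  D_K+\eta\sum_{k=0}^{K-1}\langle g_k,w_k-u_k\rangle-\frac\eta2(\rho+\eta)Z_K\le D_0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $t=\|w_{k+1}-w_k\|$. The update gives
\begin{equation}\label{eq:sym}
  D_h(w_k,w_{k+1})+D_h(w_{k+1},w_k)=\eta\langle g_k,w_k-w_{k+1}\rangle\le\eta\nu_kt .
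\end{equation}
Both divergences are at least $t^2/2$. Hence $t^2\le\eta\nu_kt$ and $D_h(w_k,w_{k+1})\le\eta\nu_kt-t^2/2$, so that
\begin{equation}\label{eq:stable}
  t\le\eta\nu_k\qquad\text{and}\qquad D_h(w_k,w_{k+1})\le\tfrac12\eta^2\nu_k^2 .
\end{equation}
The three-point identity reads $D_{k+1}=D_k+D_h(w_k,w_{k+1})-\eta\langle g_k,w_k-u^*\rangle$. By Assumption~\ref{ass},
\[
  \langle g_k,w_k-u^*\rangle\ge\langle g_k,w_k-u_k\rangle-\tfrac\rho2\nu_k^2 .
\]
Combining these facts and summing over $k<K$ proves~\eqref{eq:mirror}.
\end{proof}

\begin{lemma}\label{lem:window}
In the setting of Theorem~\ref{thm:main}, define
\[
  \bar\nu_K=\max_{K-m\le k<K}\nu_k,\qquad M_K=\max_{0\le k\le K}\|w_k-u^*\|,\qquad c=\|F(u^*)\|_*/L .
\]
Then for all $K\ge0$
\begin{equation}\label{eq:window}
  D_K+\frac\eta2(a-\rho)Z_K\le D_0+\frac{\eta a(m+1)}{2}\bar\nu_K^2\le D_0+\frac14(c+M_K)^2 .
\end{equation}
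\end{lemma}

\begin{proof}
For $i\ge0$ we have $u_{i+1}-u_i=w_{i+1}-w_i-\frac am(g_i^\sharp-g_{i-m}^\sharp)$, and therefore
\[
  \|u_{i+1}-u_i\|\le\Bigl(\eta+\frac am\Bigr)\nu_i+\frac am\nu_{i-m}.
\]
Fix $1\le j\le m$. The difference $u_k-u_{k-j}$ is a sum of $j$ such increments, and $\nu_i=0$ for $i<0$. Minkowski's inequality thus yields
\[
  \Bigl(\sum_{k=j}^{K-1}\|u_k-u_{k-j}\|^2\Bigr)^{1/2}\le j\Bigl(\eta+\frac{2a}m\Bigr)Z_K^{1/2}.
\]
For $k<j$ we have $g_{k-j}^\sharp=0$. For $k\ge j$, Lipschitz continuity gives
\[
  \langle g_k,g_{k-j}^\sharp\rangle\ge\nu_{k-j}^2-L\nu_{k-j}\|u_k-u_{k-j}\| .
\]
Summing over $k$ and using the Cauchy--Schwarz inequality, we get
\[
  \sum_{k=0}^{K-1}\langle g_k,g_{k-j}^\sharp\rangle\ge Z_K-j\bar\nu_K^2-j\,aL\,\frac{2+m\gamma}{m}Z_K .
\]
Now multiply by $a/m$, sum over $j$, and apply~\eqref{eq:step}:
\[
  \sum_{k=0}^{K-1}\langle g_k,w_k-u_k\rangle
  \ge aZ_K-\frac{a(m+1)}2\bar\nu_K^2-\frac{a(1-\gamma)}2Z_K
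  =\frac{a+\eta}2Z_K-\frac{a(m+1)}2\bar\nu_K^2 .
\]
Inserting this into~\eqref{eq:mirror} proves the first inequality in~\eqref{eq:window}.

For the second, note that $\nu_k\le L(c+\|u_k-u^*\|)\le L(c+M_K)+aL\max_{i<K}\nu_i$ for $0\le k<K$. Hence $\bar\nu_K\le L(c+M_K)/(1-aL)$. Condition~\eqref{eq:step} implies $aL\le\frac1{2+m\gamma}$, that is, $\frac{aL}{1-aL}\le\frac1{1+m\gamma}$. It remains to observe that
\[
  \frac{\eta a(m+1)}2\cdot\frac{L^2}{(1-aL)^2}\le\frac{\gamma(m+1)}{2(1+m\gamma)^2}\le\frac{m\gamma}{(1+m\gamma)^2}\le\frac14 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Applying~\eqref{eq:window} at an index where the maximum $M_K$ is attained gives
\begin{equation}\label{eq:bounded}
  \tfrac12M_K^2\le D_0+\tfrac14(c+M_K)^2 .
\end{equation}
So $(M_K)$ is bounded, and by~\eqref{eq:window} so is $(Z_K)$. Consequently $\bar\nu_K\to0$. Letting $K\to\infty$ in the first inequality of~\eqref{eq:window} proves~\eqref{eq:main}.

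The stated parameters satisfy~\eqref{eq:step} with equality. Moreover $3\le m\le4/\delta$, $aL\ge\frac27$, and
\[
  (a-\rho)L=\frac\delta2-\frac3{2(2m+1)}\ge\frac\delta4 .
\]
Thus~\eqref{eq:main} gives $\delta^3k\min_{i<k}\nu_i^2\le448L^2D_0$. Applied to a run started at $u^*$, inequality~\eqref{eq:main} also shows that $F(u^*)=0$. Since $u_0=w_0$, it follows that $\nu_0^2\le L^2\|w_0-u^*\|^2\le2L^2D_0$. Adding the two bounds proves~\eqref{eq:rate}.
\end{proof}

\subsection{Improved bounds for $\sigma$-convex norms}

\begin{proof}[Proof of Theorem~\ref{thm:sigma}]
Let $\Delta_k=\|g_k^\sharp-g_{k-1}^\sharp\|$, so that $\Delta_0=0$, and let $E_K=\sum_{k=0}^{K-1}\Delta_k^2$. By~\eqref{eq:sharp} and Lemma~\ref{lem:mirror},
\[
  \sigma\Delta_{k+1}\le L\|u_{k+1}-u_k\|\le L\eta\nu_k+aL\Delta_k .
\]
Minkowski's inequality gives $(\sigma-aL)E_K^{1/2}\le L\eta Z_K^{1/2}$. Hence
\[
  \sum_{k=0}^{K-1}\langle g_k,w_k-u_k\rangle=a\sum_{k=0}^{K-1}\langle g_k,g_{k-1}^\sharp\rangle
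  \ge aZ_K-a(E_KZ_K)^{1/2}\ge\Bigl(a-\frac{aL\eta}{\sigma-aL}\Bigr)Z_K .
\]
With this, \eqref{eq:mirror} becomes $\frac{\eta\kappa}2Z_K\le D_0$. If $\rho L<2\sigma$, choose $a\in(\rho/2,\sigma/L)$ and then $\gamma$ small enough.
\end{proof}

\subsection{The $\ell_p$ norms with $p>2$}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Theorem~\ref{thm:main} with $h=\frac12\|\cdot\|_2^2$ and $w_0=u^*$ shows that $F(u^*)=0$.

Put $s=\eta\epsilon/2$. The function in the statement is $h=2^{p-3}s^{2-p}\|\cdot-w_0\|_p^p$, and its gradient is a bijection. Integrating the scalar inequality $(|x|^{p-2}x-|y|^{p-2}y)(x-y)\ge2^{2-p}|x-y|^p$ gives $D_h(u,v)\ge\frac12s^{2-p}\|u-v\|_p^p$. Hence
\[
  D_h(u,v)\ge\tfrac12\|u-v\|_p^2\qquad\text{whenever }\|u-v\|_p\ge s .
\]

Suppose that $K\ge1$ and $\nu_k\ge\epsilon$ for all $0\le k<K$. We claim that~\eqref{eq:stable} holds for these $k$. If $t\ge s$, its proof is unchanged. Otherwise $t<s\le\eta\nu_k/2$, and it follows directly from~\eqref{eq:sym}. Lemmas~\ref{lem:mirror} and~\ref{lem:window} use strong convexity only through~\eqref{eq:stable}. So~\eqref{eq:window} holds, with $c=0$, for all indices up to $K$.

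Since $M_K\ge\|w_0-u^*\|_p\ge\epsilon/L\ge s$, inequality~\eqref{eq:bounded} holds as well and gives $\frac14M_K^2\le D_0$. Therefore
\[
  \frac\eta2(a-\rho)K\epsilon^2\le2D_0=2^{2p-4}(\eta\epsilon)^{2-p}\|w_0-u^*\|_p^p ,
\]
which is the claimed bound on $K$.
\end{proof}

\subsection{The lower bound}

We first construct an operator in fixed coordinates, and then hide the coordinates from the method.

\subsubsection*{The chain operator}

Fix integers $m,P\ge1$ and let $n=mP$. From now on $m$ denotes the length of a block. The variables are $x=(x_0,\dots,x_n)$ and $y=(y_1,\dots,y_P)$. We use the norm $\|x\|_1+4\|y\|_2$, whose dual is $\max\{\|x\|_\infty,\frac14\|y\|_2\}$. Put
\[
  s=\sum_{j=0}^nx_j,\qquad b=\min\{1,(1-y_P)_+\},
\]
and for $0\le j\le n+1$
\[
  H_j=\sum_{l<j}x_l,\qquad
  q_j=\tfrac12\max\bigl(\{0\}\cup\{y_i:1\le i<P,\ im\ge j\}\bigr),\qquad
  v_j=(H_j-q_j)_+ .
\]
The sequence $(q_j)$ is nonincreasing with $q_n=q_{n+1}=0$. Also $v_0=0$, $v_n=(s-x_n)_+$ and $v_{n+1}=s_+$. For $0\le i\le P$ let
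\[
  \mu_i=\min_{i\le l\le P}v_{lm},\qquad
  \Gamma=\max_{0\le l<P}\min\{\mu_l,\ v_n-v_{lm}\},\qquad
  \Phi_i=\min\{\mu_i,\Gamma\}.
\]
The sequence $(\mu_i)$ is nondecreasing with $\mu_0=0$, and $0\le\Gamma\le\mu_{P-1}$. Thus $0=\Phi_0\le\dots\le\Phi_{P-1}=\Gamma$. Define $T=(T^x,T^y)$ by
\begin{align*}
  T^x_j&=b-s+2v_j &&(0\le j\le n),\\
  T^y_i&=\Phi_i-\Phi_{i-1} &&(1\le i<P),\\
  T^y_P&=\min\{(x_n)_+,b\}.
\end{align*}
Let $y^*=(\frac4m,\dots,\frac4m,3)\in\R^P$. Then $T(0,y^*)=0$. The hard operator will be a copy of $-T$.

\begin{lemma}\label{lem:minty}
For all $(x,y)$,
\[
  \langle T^x,x\rangle+\langle T^y,y-y^*\rangle\le\frac{m}{4(m+1)}(T^x_n)^2 .
\]
\end{lemma}

\begin{proof}
Denote the left-hand side by $\Sigma$. If $v_j>0$, then $v_{j+1}\ge v_j+x_j+q_j-q_{j+1}$. So for every $0\le j\le n$, whether or not $v_j=0$,
\[
  2v_jx_j\le v_{j+1}^2-v_j^2-(v_{j+1}-v_j)^2-2v_j(q_j-q_{j+1}).
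\]
Summing over $j$ and using $v_{n+1}^2\le s^2$, we obtain
\begin{equation}\label{eq:xpart}
  \langle T^x,x\rangle\le bs-\sum_{j=0}^n(v_{j+1}-v_j)^2-2\sum_{j=0}^nv_j(q_j-q_{j+1}).
\end{equation}
For $1\le i<P$ we have $T_i^y\ge0$, $y_i\le2q_{im}$, $\Phi_i\le v_{im}$ and $q_{(i+1)m}=q_{im+1}$. Summation by parts therefore gives
\[
  \sum_{i=1}^{P-1}T^y_iy_i\le2\sum_{i=1}^{P-1}\Phi_i\,(q_{im}-q_{(i+1)m})\le2\sum_{j=0}^nv_j(q_j-q_{j+1}).
\]
Further, $\sum_{i<P}T_i^yy_i^*=4\Gamma/m$. Since $T_P^y=0$ for $y_P\ge1$, we also have $T^y_P(y_P-3)\le-2T^y_P$. Together with~\eqref{eq:xpart}, and with $t=v_{n+1}-v_n$, this yields
\begin{equation}\label{eq:Sigma}
  \Sigma\le bs-\sum_{j=0}^{n-1}(v_{j+1}-v_j)^2-\frac{4\Gamma}m-t^2-2T^y_P .
\end{equation}

Next we show that
\begin{equation}\label{eq:block}
  \sum_{j=0}^{n-1}(v_{j+1}-v_j)^2\ge\frac1m(v_n-2\Gamma)_+^2 .
\end{equation}
We may assume $v_n>2\Gamma$. Let $i$ be the largest index in $\{0,\dots,P\}$ with $v_{im}\le\Gamma$. Then $i<P$ and $\mu_{i+1}>\Gamma$. This forces $v_n-v_{(i+1)m}\le\Gamma$, by the definition of $\Gamma$ if $i+1<P$ and trivially if $i+1=P$. So $v$ increases by at least $v_n-2\Gamma$ in the $m$ steps from $im$ to $(i+1)m$, and~\eqref{eq:block} follows from the Cauchy--Schwarz inequality.

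Let $\lambda=\frac m{m+2}b\in[0,1]$. Then $(v_n-2\Gamma)_+^2\ge2\lambda v_n-\lambda^2-4\Gamma$ and $b-2\lambda/m=\lambda$. Using $s\le v_n+t$, we deduce from~\eqref{eq:Sigma} and~\eqref{eq:block} that
\[
  \Sigma\le\lambda v_n+\frac{\lambda^2}m+bt-t^2-2T_P^y .
\]
The bound $s\le v_n+t$ also gives $v_n\le T^x_n-b+t$. Since $\lambda b=\frac{m+2}m\lambda^2$, we arrive at
\[
  \Sigma\le\Bigl(\lambda T_n^x-\frac{m+1}m\lambda^2\Bigr)+\Bigl((b+\lambda)t-t^2-2T_P^y\Bigr).
\]
The first bracket is at most $\frac m{4(m+1)}(T_n^x)^2$. Because $t\le(x_n)_+$ and $\lambda\le b\le1$, we have $(b+\lambda)t-t^2\le\min\{2(x_n)_+,b^2\}\le2T_P^y$. So the second bracket is nonpositive.
\end{proof}

\begin{lemma}\label{lem:lip}
The operator $T$ is $1$-Lipschitz.
\end{lemma}

\begin{proof}
Let $\Delta$ denote the change between two points, and let $\Lambda=\|\Delta x\|_1+\|\Delta y\|_2$. From
\[
  T_j^x=\max\Bigl\{b-s,\ b+\sum_{l<j}x_l-\sum_{l\ge j}x_l-2q_j\Bigr\}
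\]
we get $|\Delta T_j^x|\le\|\Delta x\|_1+2\|\Delta y\|_2$. It therefore suffices to prove $\|\Delta T^y\|_2\le4\Lambda$. The definitions give $|\Delta v_j|,|\Delta\mu_i|,|\Delta T_P^y|\le\Lambda$ and $|\Delta\Gamma|\le2\Lambda$.

All functions involved are continuous and piecewise affine, and $\Lambda$ is additive along a segment. After subdividing the segment between the two points, we may thus assume that the functions $0$, $y_i$, $q_j$, $H_j-q_j$, $v_j$, $\mu_i$ and $\Gamma$ are affine on it. We may also assume that their order, including ties, is constant in its interior.

Let $I$ be the set of $i<P$ with $0<\mu_i<\Gamma$ in the interior. As $(\mu_i)$ is nondecreasing, the sequence $\Phi_0,\dots,\Phi_{P-1}$ consists of zeros, then the values $\mu_i$ for $i$ in the interval $I$, and then copies of $\Gamma$. Write $\hat y=(y_1,\dots,y_{P-1},0)$. For $i\in I$ we have
\[
  \Phi_i=H_{l(i)m}-\tfrac12\hat y_{k(i)},
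\]
where $l(i)$ is the smallest minimizer of $v_{lm}$ over $l\ge i$, and $k(i)$ is the smallest maximizer of $\hat y_k$ over $k\ge l(i)$. Both $l(i)$ and $k(i)$ are nondecreasing in $i$.

Consider the entries $\Delta T_i^y$ with $i-1,i\in I$. Their $x$-parts are sums of $\Delta x_j$ over disjoint ranges of $j$. Their nonzero $y$-parts are $\frac12(\Delta\hat y_{k(i-1)}-\Delta\hat y_{k(i)})$, and each index occurs there at most once in each of the two positions. Hence these entries form a vector of Euclidean norm at most $\Lambda$. At most two other entries with $i<P$ are nonzero, and they are bounded by $\Lambda$ and $3\Lambda$. (If $I$ is empty, there is at most one, bounded by $2\Lambda$.) Including $\Delta T_P^y$, we find $\|\Delta T^y\|_2^2\le(1+1+9+1)\Lambda^2\le16\Lambda^2$.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $0\le k\le n$. Suppose that $x_j=0$ for $j\ge k$ and $y_i=0$ for $im\ge k$. Then $T_j^x=1+|s|$ for $j\ge k$, and $T_i^y=0$ for $im\ge k$.
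\end{lemma}

\begin{proof}
We have $y_P=x_n=0$, so $b=1$ and $T_P^y=0$. For $j\ge k$ we have $v_j=s_+$, which gives $T^x_j=1+|s|$. Now let $1\le i<P$ with $im\ge k$. In the maximum defining $\Gamma$, the terms with $l\ge i$ vanish and the others are at most $\mu_{i-1}$. Hence $\Phi_{i-1}=\Phi_i=\Gamma$.
\end{proof}

\subsubsection*{The norm}

Let $0<\theta<1$ and $B=\lceil2(n+1)(2n+3)/\theta\rceil$. Consider the words of length $1,\dots,n+1$ over an alphabet of $B$ letters. Write $\omega'\preceq\omega$ if $\omega'$ is a nonempty prefix of $\omega$, possibly $\omega$ itself. Choose Euclidean unit vectors $z_\omega\in\R^{d_1}$ with
\[
  |\langle z_\omega,z_{\omega'}\rangle|\le\frac1{B(n+1)}\qquad(\omega\ne\omega').
\]
There are at most $B^{n+2}$ words. By Hoeffding's inequality, the inner product of two independent normalized sign vectors exceeds $t$ in modulus with probability at most $2\exp(-d_1t^2/2)$. A union bound shows that $d_1=\mathcal{O}(B^2n^3\log B)$ suffices.

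Let $c_\omega=\sum_{\omega'\preceq\omega}z_{\omega'}$. Let $Y$ be the span of the $c_\omega$, which is also the span of the $z_\omega$. Give $Y$ the norm $\|\cdot\|_Y$ whose unit ball is the convex hull of the points $\pm c_\omega$. By construction,
\begin{equation}\label{eq:tree}
  \bigl|\langle z_{\omega'},c_\omega\rangle-\mathbf 1[\omega'\preceq\omega]\bigr|\le1/B .
\end{equation}
(Orthonormal $z_\omega$ are also admissible. They make $Y$ isometric to an $\ell_1$ space of exponential dimension.)

\begin{lemma}\label{lem:hide}
Let $V\subset Y$ be a subspace of dimension at most $n+1$, and let $\omega$ be a possibly empty word of length at most $n$. Then there are a one-letter extension $\omega'$ of $\omega$ and a vector $\tau\in Y$ orthogonal to $V$ such that $\|\tau-z_{\omega'}\|_{Y^*}\le2(n+1)/B$.
\end{lemma}

\begin{proof}
At most one of the $B$ extensions $\omega'$ is a prefix of a given word. So~\eqref{eq:tree} and convexity give $\sum_{\omega'}|\langle z_{\omega'},f\rangle|\le2$ whenever $\|f\|_Y\le1$. By Auerbach's lemma, $V$ has a basis $(f_l)$ with $\|f_l\|_Y=1$ in which every element of the unit ball of $V$ has coefficients in $[-1,1]$. By averaging, some $\omega'$ satisfies $\sum_l|\langle z_{\omega'},f_l\rangle|\le2(n+1)/B$. This bounds the norm of the functional $\langle z_{\omega'},\cdot\rangle$ restricted to $V$. Extend the restriction to $Y$ with the same norm by the Hahn--Banach theorem, and subtract the extension from $z_{\omega'}$.
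\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:lower}}

\emph{The case $\delta\le\frac14$.} Set
\[
  \bar\delta=\max\{\delta,\tfrac14N^{-1/3}\},\qquad m=\Bigl\lfloor\frac1{2\bar\delta}\Bigr\rfloor-1,\qquad P=\Bigl\lceil\frac Nm\Bigr\rceil,\qquad\theta=\frac{\bar\delta}4 .
\]
Since $\bar\delta\le\frac14$, we have $m\ge\max\{1,1/(6\bar\delta)\}$ and
\begin{equation}\label{eq:params}
  \frac m{m+1}\Bigl(\frac{1+\theta}{1-\theta}\Bigr)^2\le\frac{1-2\bar\delta}{1-\bar\delta}\le1-\bar\delta\le2\rho L .
\end{equation}
We work with $u=(\xi,\zeta)\in Y\times\R^{n+1+P}$ and
\[
  \|u\|=\|\xi\|_Y+4\|\zeta\|_2,\qquad h(u)=C^2\|\xi\|_2^2+16\|\zeta\|_2^2,
\]
where $C$ is such that $\|\cdot\|_Y\le C\|\cdot\|_2$. Then $h$ is a regularizer. From $m\le2N^{1/3}$ we get $N\le n\le3N$ and $B=\mathcal{O}(N^{7/3})$, so the dimension is $\mathcal{O}(N^8)$. Neither the norm nor $h$ depends on the method.

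Fix a method, and continue it arbitrarily so that it makes $n+1$ queries $u_k=(\xi_k,\zeta_k)$, $k=0,\dots,n$. Let $\omega_{-1}$ be the empty word. When $u_k$ is announced, we make the following choices.
\begin{itemize}
\item Lemma~\ref{lem:hide}, applied to $\omega_{k-1}$ and the span of $\xi_0,\dots,\xi_k$, provides a word $\omega_k$ and a vector $\tau_k$.
\item If $k=im$ with $i\ge1$, we pick a Euclidean unit vector $e_i$ orthogonal to $\zeta_0,\dots,\zeta_k$ and to $e_1,\dots,e_{i-1}$.
\end{itemize}
With $\tau_{n+1}=0$, these vectors eventually define a linear map $Q(\xi,\zeta)=(x,y)$ by
\[
  x_j=\langle\tau_j-\tau_{j+1},\xi\rangle,\qquad y_i=\langle e_i,\zeta\rangle .
\]
Let $r=\sqrt D/(4\|y^*\|_2)$ and $\alpha=Lr/(1+\theta)^2$. The operator is
\begin{equation}\label{eq:hard}
  F(u)=-\alpha\,Q^\top T(Qu/r)
  =-\alpha\Bigl(T_0^x\tau_0+\sum_{j=1}^n(T_j^x-T_{j-1}^x)\tau_j,\ \sum_{i=1}^PT_i^ye_i\Bigr).
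\end{equation}

We must check that $F(u_k)$ can be returned before the later choices are made. Whatever these choices are, $\langle\tau_j,\xi_k\rangle=0$ for $j\ge k$ and $\langle e_i,\zeta_k\rangle=0$ for $im\ge k$. So $Qu_k/r$ is already determined, and it satisfies the hypothesis of Lemma~\ref{lem:chain}. By that lemma, \eqref{eq:hard} at $u_k$ involves only $\tau_0,\dots,\tau_k$ and the $e_i$ with $im<k$. Thus all answers agree with the final operator. The lemma also shows that $\|T^x(Qu_k/r)\|_\infty\ge1$ at every query.

It remains to verify the properties of $F$. By~\eqref{eq:tree} and Lemma~\ref{lem:hide},
\[
  \bigl|\langle\tau_j,c_\omega\rangle-\mathbf 1[\omega_j\preceq\omega]\bigr|\le(2n+3)/B .
\]
The indicator is nonincreasing in $j$. Hence the $x$-part of $Q(c_\omega,0)$ is within $\ell_1$ distance $\theta$ of zero or of a standard basis vector. For $\omega=\omega_j$ this is the $j$-th basis vector. It follows that
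\[
  \|Q\|\le1+\theta\qquad\text{and}\qquad\|F(u)\|_*\ge\alpha(1-\theta)\|T^x(Qu/r)\|_\infty .
\]
By Lemma~\ref{lem:lip}, $F$ is $L$-Lipschitz. The point $u^*=r\,(0,\sum_iy_i^*e_i)$ satisfies $Qu^*/r=(0,y^*)$, $F(u^*)=0$ and $D_h(u^*,0)=D$. Lemma~\ref{lem:minty} and~\eqref{eq:params} give
\[
  \langle F(u),u-u^*\rangle\ge-\frac{\alpha r\,m}{4(m+1)}\|T^x(Qu/r)\|_\infty^2
  \ge-\frac1{4L}\cdot\frac m{m+1}\Bigl(\frac{1+\theta}{1-\theta}\Bigr)^2\|F(u)\|_*^2
  \ge-\frac\rho2\|F(u)\|_*^2 .
\]
Finally, $P-1\le N/m$ and $\bar\delta^3N\le\delta_+^3N+\frac1{64}$, so
\[
  16\|y^*\|_2^2\le144+\frac{256N}{m^3}\le144+55296\,\bar\delta^3N\le55296\,(1+\delta_+^3N).
\]
As $\theta\le\frac1{16}$, every query satisfies
\[
  \|F(u_k)\|_*^2\ge\frac{(1-\theta)^2}{(1+\theta)^4}L^2r^2\ge\frac{0.68\,L^2D}{55296\,(1+\delta_+^3N)},
\]
which implies the claim.

\medskip
\emph{The case $\delta>\frac14$.} Here a routine Euclidean chain with a Minty solution suffices. For $y\in\R^N$, with the convention $y_0=1$, let
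\[
  G_i(y)=-\min\{(y_{i-1})_+,(2-y_i)_+\},\qquad i=1,\dots,N .
\]
This map is $\sqrt2$-Lipschitz in $\ell_2$, and $G_i(y)(y_i-2)\ge0$. Suppose that $y_i=0$ for all $i>k$, where $k<N$. Then $G_i(y)=0$ for $i>k+1$, and $|G_i(y)|\ge1$ at the first index with $y_i<1$.

Work in Euclidean $\R^{2N}$ with $h=\frac12\|\cdot\|_2^2$ and $r^2=D/(2N)$. When $u_k$ is announced, pick a unit vector $e_{k+1}$ orthogonal to $u_0,\dots,u_k$ and $e_1,\dots,e_k$. As before, the answers can be given consistently with
\[
  F(u)=\frac{Lr}{\sqrt2}\sum_{i=1}^NG_i(y)\,e_i,\qquad y_i=\langle e_i,u\rangle/r .
\]
This operator is $L$-Lipschitz. Its zero $u^*=2r\sum_ie_i$ satisfies Assumption~\ref{ass} for every $\rho\ge0$, and $D_h(u^*,0)=D$. Each of the first $N$ queries has $\|F(u_k)\|_2^2\ge L^2D/(4N)\ge L^2D/(256\,\delta^3N)$. \qed

\subsection{The example}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
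Let $c=\frac1{20}$. The map $S$ is continuous and piecewise linear, and at most one of its entries is nonzero at any point. Hence
\[
  \|S(z)-S(z')\|_1\le2\|z-z'\|_\infty,\qquad
  \|S(z)\|_1\le\|z\|_\infty,\qquad
  \langle S(z),z\rangle=\|S(z)\|_1\|z\|_\infty .
\]
Also $\|u\|_\infty\le\|u\|_2\le\|Wu\|_\infty\le\|u\|_1$. So $F$ is Lipschitz from $\ell_1$ to $\ell_\infty$ with $L=3+2c$.

Let $\alpha=\|u\|_\infty$ and $\beta=\|S(Wu)\|_1$. Then $\langle F(u),u\rangle\ge\alpha\beta-c\alpha^2$, which is nonnegative if $\beta\ge c\alpha$. Otherwise $\|F(u)\|_\infty\ge(1-2c)\alpha$. Thus Assumption~\ref{ass} holds with $u^*=0$ and $\rho=2c/(1-2c)^2$, and $\rho L=\frac{31}{81}$.

Now let $\rho$ and $L$ be admissible for the norm $\langle u,Au\rangle^{1/2}$, where $A$ is symmetric positive definite. Since $F$ is positively homogeneous, replacing $u$ by $tu$ and letting $t\to\infty$ shows that Assumption~\ref{ass} also holds with $u^*=0$. At a standard basis vector $u$ we have $F(u)=(J-cI)u$ and $\langle F(u),u\rangle=-c$. Summing the weak Minty inequality over these $d$ vectors gives
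\begin{equation}\label{eq:trace}
  cd\le\frac\rho2(1+c^2)\tr A^{-1}.
\end{equation}
Let $w$ be a row of $W$ and let $v\in\R^d$. For small $t>0$,
\[
  W^\top S(W(w+tv))-W^\top S(W(w-tv))=2t\langle w,v\rangle w .
\]
Consequently
\[
  2tL\langle v,Av\rangle\ge\langle F(w+tv)-F(w-tv),v\rangle\ge2t\langle w,v\rangle^2-4ct\|v\|_\infty^2 .
\]
Maximizing over the rows gives $L\langle v,Av\rangle\ge(1-2c)\|Wv\|_\infty^2$ for all $v$. Hence $\langle w,A^{-1}w\rangle\le L/(1-2c)$ for every row $w$. Averaging over the rows yields $\tr A^{-1}\le L/(1-2c)$. With~\eqref{eq:trace} we conclude that
\[
  \rho L\ge\frac{2c(1-2c)}{1+c^2}\,d\ge\frac d{12}.\qedhere
\]
\end{proof}

\end{document}
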